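# Optimal coresets for $k$-median and $(k,z)$-clustering in the Hamming space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a set $X$ of strings of length $\ell$, continuous $(k,z)$-clustering under the Hamming distance asks for a set $C$ of $k$ strings minimizing $\sum_{x\in X}\mathrm{hd}(x,C)^z$. The best known coresets of size independent of $\ell$ come from a reduction to Euclidean $(k,2z)$-clustering. We ask how much is lost by doubling the exponent. We determine the optimal $\varepsilon$-coreset size, up to polylogarithmic factors, for every $k\ge2$, every constant $z\ge1$, every alphabet, and every length above a polylogarithmic threshold. For $k$-median it is
$$\tilde\Theta\big(k\varepsilon^{-2}\cdot\min\{\varepsilon^{-1},\,k^{1/3},\,\ell^{1/2}\}\big),$$
and each term of the minimum improves polynomially on the previous bound. For long strings, the optimal size equals the Euclidean one with the same exponent when $z\le2$. For $z>2$ a new term appears, and the size can lie strictly between the Euclidean sizes for $z$ and $2z$. The lower bound holds for binary inputs and for coresets made of arbitrary strings.

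**Keywords:** Coresets · $k$-Median Clustering · Hamming Distance · Lower Bounds

## 1 Introduction

A coreset replaces the input of a clustering problem by a few weighted points on which every solution has almost the same cost. In a metric space $(\mathcal X,d)$, the continuous $(k,z)$-clustering problem asks for $k$ centers $C\subseteq\mathcal X$ minimizing $\sum_{x\in X}d(x,C)^z$. The cases $z=1$ and $z=2$ are *$k$-median* and *$k$-means*. An $\varepsilon$-coreset preserves the cost of every $C$ within a factor $1\pm\varepsilon$.

In Euclidean space, the optimal coreset size is now known [3, 4, 8, 9] to be
$$\tilde\Theta\big(k\varepsilon^{-2}\cdot\min\{\varepsilon^{-1},\,k^{1/(z+2)}\}^{z}\big).\tag{1}$$
Throughout, $z$ is a constant and a tilde hides factors polylogarithmic in $k/\varepsilon$.

Less is known for strings. El Ghazi, Ellert, Huang and Starikovskaya [6] recently showed how to maintain, in streaming, a $k$-median coreset of size $\tilde O(k\varepsilon^{-6})$ under the Hamming distance. They treat this distance as a squared Euclidean distance, which turns $k$-median into $k$-means. They also note that Hamming $(k,z)$-clustering can be handled in the same way through Euclidean $(k,2z)$-clustering.

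In the other direction, finite Euclidean sets embed into the Hamming space, up to scaling, with arbitrarily small distortion. So for long strings, and for coresets that are subsets of the input, the optimal size lies between the values of (1) at $z$ and at $2z$. This suggests a question.

> *Does the Hamming space behave like Euclidean space with exponent $z$, or with exponent $2z$?*

**Related Work.** Coresets for $\ell_1$ have been obtained through squared Euclidean distances in [10, 11]. Combining this reduction with (1), and using the bound for finite metrics [5] when the strings are short, the best previous size for Hamming $k$-median is
$$\tilde O\big(k\varepsilon^{-2}\cdot\min\{\varepsilon^{-2},\,k^{1/2},\,\ell\log|\Sigma|\}\big).$$
The weaker notion of a stable coreset is studied for $1$-median in $\ell_1$ in [2]. The Euclidean lower bounds [3, 8, 9, 16] do not transfer through an embedding once the coreset may contain strings outside the input.

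### 1.1 Results & Overview

For $k$-median, doubling the exponent is unnecessary, and short strings allow a further saving.

**Theorem 1 (Simplified).** *Every weighted set in $(\Sigma^\ell,\mathrm{hd})$ has an $\varepsilon$-coreset for $k$-median of size $\tilde O(k\varepsilon^{-2}\min\{\varepsilon^{-1},k^{1/3},\ell^{1/2}\})$. It is a subset of the input and can be sampled in polynomial time.*

**Theorem 2 (Simplified).** *For $k\ge2$ and $\ell$ at least polylogarithmic in $k/\varepsilon$, this size is optimal up to polylogarithmic factors. This holds for binary inputs, even if the coreset may contain arbitrary strings.*

The full versions show that, for every constant $z\ge1$, the optimal size is $\tilde\Theta(k\varepsilon^{-2}\Phi)$, where
$$\Phi=\max_{1\le D\le\min\{1/\varepsilon,\ \ell,\ k^{1/z}\}}\ D^{z-2}\cdot\min\Big\{D^2,\ \ell,\ D+\frac{k}{D^z}\Big\}.\tag{2}$$
For $z\le2$ this gives $\Phi=\Theta(\min\{\varepsilon^{-1},k^{1/(z+2)},\ell^{1/2}\}^z)$. For $\ell\ge\varepsilon^{-2}$ and any $z$, it gives
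$$\Phi=\Theta\Big(\min\{\varepsilon^{-1},k^{1/(z+2)}\}^{z}+\min\{\varepsilon^{-1},k^{1/z}\}^{z-1}\Big).$$
The first summand is the Euclidean one. The second can dominate exactly when $z>2$, and then the answer to our question is "neither". For long strings and $\varepsilon\le1/k$, the factor multiplying $k\varepsilon^{-2}$ is as follows.

| | Euclidean, exponent $z$ | Hamming, exponent $z$ | Euclidean, exponent $2z$ |
|---|---|---|---|
| $z\le2$ | $k^{z/(z+2)}$ | $k^{z/(z+2)}$ | $k^{z/(z+1)}$ |
| $z>2$ | $k^{z/(z+2)}$ | $k^{(z-1)/z}$ | $k^{z/(z+1)}$ |

Formula (2) describes a query whose centers are $D$ times farther from some clusters than the radii of those clusters. About $k/D^z$ such clusters can be present before they dominate the cost. The minimum in (2) counts the bits that one center can carry about them, and it combines three limits:

- The Hilbert embedding allows at most $D^2$ bits.
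- The length of the center allows at most $\ell$ bits.
- A center carries one bit per cluster, plus $D$ further bits, because it can contain or omit each of $D$ disjoint sets of mutations.

These last $D$ bits have no Euclidean counterpart, and they cause the transition at $z=2$.

The upper bound uses sensitivity sampling [7] and follows the chaining analyses of [1, 3, 4, 9]. The new step is to use both structures of the Hamming space together. The triangle inequality bounds the fluctuations of the cost, and the Hilbert embedding bounds the size of the nets. The proof applies to every metric of negative type, including $\ell_p$ for $1\le p\le2$. Since it allows weights, it can also shrink the output of the streaming algorithm of [6] to near-optimal size.

The lower bound borrows its layout, many clusters divided into cells, from the Euclidean constructions [8, 9, 16]. To handle arbitrary strings, we design queries that force a coreset to agree, on average, with input strings outside a few blocks of positions. Each coreset string then has a short description. We finish with a counting argument, as in sketching lower bounds such as [18].

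As a remark, strings outside the input can be very useful, and the assumption $k\ge2$ is needed. For binary $1$-median, $\log(1/\varepsilon)+O(1)$ such strings always suffice (Proposition 1 in the appendix).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $\varepsilon\in(0,1/2)$. Logarithms are binary, and hidden constants may depend on $z$. We often use $|s^z-t^z|\le z|s-t|\max\{s,t\}^{z-1}$ for $s,t\ge0$.

**Weighted Sets.** A weighted set is a finite set $X\subseteq\mathcal X$ with weights $w:X\to(0,\infty)$. Its cost under $C\subseteq\mathcal X$ is $\nu(X,C)=\sum_{x\in X}w(x)\,d(x,C)^z$. A *query* is a nonempty set of at most $k$ centers.

**Definition 1.** A weighted set $(S,u)$ in $\mathcal X$ is an *$\varepsilon$-coreset* of $(X,w)$ if $|\nu(S,C)-\nu(X,C)|\le\varepsilon\,\nu(X,C)$ for every query $C$.

**Negative Type.** A metric has *negative type* if its points can be identified with vectors in a Hilbert space so that $d(x,y)=\|x-y\|^2$. For the Hamming distance, replace each character by its indicator vector divided by $\sqrt2$. Any three points of such a metric satisfy
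$$d(x,c)=d(x,y)+d(y,c)-2\langle x-y,\ c-y\rangle.\tag{3}$$

**Fact 1 (Symmetrization and Dudley's bound, see [13]).** *Let $\sigma_1,\dots,\sigma_n$ be independent random signs, where $n\ge2$.*

1. *For independent random variables $x_1,\dots,x_n$ and any family of functions $f$,*
$$\mathbb E\sup_f\Big|\sum_i\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\sigma_if(x_i)\Big|.$$
2. *Let $V\subseteq\mathbb R^n$ consist of vectors of norm at most $\tau$, and let $\Gamma\ge1$. Suppose that for each $\alpha\in[1/n,1]$ the set $V$ splits into $\exp(\Gamma/\alpha^2)$ parts of diameter $O(\alpha\tau)$. Then $\mathbb E\sup_{v\in V}|\langle\sigma,v\rangle|=O(\tau\sqrt\Gamma\log n)$.*

**Fact 2 (cf. [17]).** *Let $v_1,\dots,v_n$ be vectors in a Hilbert space, and let $\beta\in(0,1]$. Any ball of radius $\tau$ splits into at most $(2n+1)^{1/\beta^2}$ classes such that $|\langle v_i,c-c'\rangle|\le2\beta\tau\|v_i\|$ for all $i$ whenever $c,c'$ are in the same class.*

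*Proof.* Center the ball at $0$. Given $c$, start from $\tilde c=0$. While $|\langle v_i,c-\tilde c\rangle|>\beta\tau\|v_i\|$ for some $i$, add $\pm\beta\tau v_i/\|v_i\|$ to $\tilde c$, using the sign of this inner product. Each step decreases $\|c-\tilde c\|^2$ by more than $\beta^2\tau^2$, so there are at most $1/\beta^2$ steps. Classify $c$ by the final $\tilde c$. ∎

## 3 Coreset Construction via Sampling

In this section $(\mathcal X,d)$ is either $(\Sigma^\ell,\mathrm{hd})$ or any metric of negative type, in which case we put $\ell=\infty$. The algorithm has a parameter $m\ge3k\varepsilon^{-2}$ and three steps.

1. Compute an $O(1)$-approximate solution $A$ (see, e.g., [14]). If $\nu(X,A)=0$, output $X$. Otherwise let $a(x)\in A$ be a center nearest to $x$, let $X_a=\{x:a(x)=a\}$, and discard empty clusters.

2. For each cluster and each $x\in X_a$, define $\Delta_a$, the *radius* $R(x)$ and the *mass* $M_a$ by
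$$\Delta_a^z=\frac{\nu(X_a,\{a\})+\nu(X,A)/k}{w(X_a)},\qquad R(x)^z=d(x,a)^z+\Delta_a^z,\qquad M_a=\sum_{x\in X_a}w(x)R(x)^z.$$
Put $M=\sum_aM_a$.

3. From each $X_a$ draw $t_a=\lceil mM_a/M\rceil$ independent samples, choosing $x$ with probability $w(x)R(x)^z/M_a$. Each sample $x$ gets weight $u(x)=M_a/(t_aR(x)^z)$.

Let $x_1,\dots,x_n$ be the samples, so that $m\le n\le2m$. The definitions give
$$M\le3\nu(X,A),\qquad \frac{M}{3k}\le M_a\le2w(X_a)\Delta_a^z,\qquad u(x)R(x)^z\le\frac Mm.\tag{4}$$
For any function $f$, the sum $\sum_iu(x_i)f(x_i)$ has expectation $\sum_xw(x)f(x)$. We write $\mathrm{Err}(f)$ for the absolute difference between the two.

**Tools: Nets for a Single Center.** The next lemma supplies the minimum in (2).

**Lemma 1.** *Let $D\ge1$ and $\alpha\in(0,1]$. Let $P\subseteq X$ consist of at most $n$ points from at most $K$ clusters. If $D>1$, assume that points of $P$ in the same cluster have radii within a factor $2$. Then $\mathcal X$ splits into*
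$$\exp\Big(O\big(\alpha^{-2}\min\{D^2,\ \ell,\ D+K\}\,\log(2nD/\alpha)\big)\Big)$$
*classes such that, for every $x\in P$, the value $\min\{d(x,c),3DR(x)\}$ varies by $O(\alpha R(x))$ as $c$ ranges over a class.*

*Proof.* In $\Sigma^\ell$, the vector of distances from $c$ to $P$ takes at most $(n+1)^\ell$ values. This gives the term $\ell$.

For the other two terms, say that $c$ *reaches* $x$ if $d(x,c)\le3DR(x)$. Centers that reach no point of $P$ form one class. Classify every other center by a point $x_0\in P$ of smallest radius that it reaches. The centers with a given $x_0$ lie in a Hilbert ball of radius $\tau=\sqrt{3DR(x_0)}$.

We refine this classification in two different ways. For $c,c'$ in one class, we only need to consider points $x$ reached by at least one of them, say by $c$. Such a point satisfies $R(x_0)\le R(x)$, and $d(x,x_0)\le6DR(x)$ by the triangle inequality.

*The term $D^2$.* Record $\lfloor d(x_0,c)/(\alpha R(x_0))\rfloor$, and apply Fact 2 to the vectors $x-x_0$ with $\beta=\alpha/D$. By (3) with $y=x_0$,
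$$|d(x,c)-d(x,c')|\le\alpha R(x_0)+4\beta\tau\sqrt{6DR(x)}=O(\alpha R(x)).$$

*The term $D+K$.* We may assume $D>1$. Let $R_a$ be the smallest radius in $P\cap X_a$. For each of the $K$ clusters, record whether $d(a,c)>8DR_a$, and if not, record $\lfloor d(a,c)/(\alpha R_a)\rfloor$. Apply Fact 2 to the vectors $x-a(x)$ with $\beta=\alpha/\sqrt D$. If $c$ reaches $x\in X_a$, then $d(a,c)\le4DR(x)\le8DR_a$, so the rounded value was recorded. By (3) with $y=a$,
$$|d(x,c)-d(x,c')|\le\alpha R_a+4\beta\tau\sqrt{R(x)}=O(\alpha R(x)).$$
In both cases the number of classes is as claimed. ∎

**Combining the Pieces.**

**Theorem 1 (Full version).** *Let $z\ge1$ be a constant, and let $\Phi$ be given by (2). For a suitable $m=O(k\varepsilon^{-2}\Phi\log^7(k/\varepsilon))$, the algorithm outputs an $\varepsilon$-coreset of $(X,w)$ with probability at least $2/3$. This holds in $(\Sigma^\ell,\mathrm{hd})$ for every alphabet and, with $\ell=\infty$, in every metric of negative type.*

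*Proof.* It suffices to obtain error $O(\varepsilon)$, since rescaling $\varepsilon$ by a constant changes $\Phi$ by a constant factor. As $A$ is $O(1)$-approximate, the triangle inequality shows that every query $C$ satisfies
$$M+\sum_aw(X_a)\,d(a,C)^z=O(\nu(X,C)).\tag{5}$$
Write $d(x,C)^z=d(a(x),C)^z+f_C(x)$.

**Cluster weights.** By (4), a sample from $X_a$ has weight at most $2w(X_a)/t_a$, and $t_a\ge m/(3k)$. By Hoeffding's inequality, with probability at least $9/10$ the samples of every cluster have total weight $(1\pm\varepsilon)w(X_a)$. On this event, (5) bounds the error on the term $d(a(x),C)^z$ by $O(\varepsilon)\nu(X,C)$.

**Levels.** A point $x\in X_a$ has *level* $1$ if $d(a,C)<2R(x)$. It has level $D\in\{2,4,8,\dots\}$ if $DR(x)\le d(a,C)<2DR(x)$. Let $f_{C,D}$ equal $f_C$ on the points of level $D$ and zero elsewhere. The triangle inequality gives $|d(x,C)-d(a,C)|\le R(x)$, so at level $D$ we have
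$$d(x,C)\le3DR(x),\qquad|f_C(x)|=O\big(D^{z-1}R(x)^z\big).\tag{6}$$
At levels $D>1/\varepsilon$ we have $|f_C(x)|=O(\varepsilon)\,d(a,C)^z$. On the event above, these levels together contribute error $O(\varepsilon)\nu(X,C)$. At levels $D>\ell$ we have $R(x)<1$, so $x=a$ and $f_C(x)=0$. It remains to treat the levels $D\le\min\{1/\varepsilon,\ell\}$.

**One level.** Fix such a $D$, and call a cluster *active* for $C$ if it contains a point of level $D$. For a power of two $\rho\in[1/(3k),1]$, let $\mathcal C_\rho$ be the set of queries whose active clusters have total mass in $(\rho M/2,\rho M]$. This set does not depend on the sample.

By (4), a query in $\mathcal C_\rho$ has at most $3k\rho$ active clusters, and these contain at most $2\rho m$ samples. If $D\ge2$, every active cluster has $d(a,C)\ge D\Delta_a$. Hence (4) and (5) give, for every $D$,
$$\nu(X,C)=\Omega(\lambda M),\qquad\text{where }\lambda=\max\{1,\rho D^z\}.\tag{7}$$

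Fix the sample, and consider the vectors $(u(x_i)f_{C,D}(x_i))_{i\le n}$ for $C\in\mathcal C_\rho$. By (4) and (6), their norms are at most some $\tau=\Theta(MD^{z-1}\sqrt{\rho/m})$. Given $\alpha\in[1/n,1]$, classify the queries by the following data.

- The set $P$ of samples of level $D$. Within a cluster this is an interval in the order by radius, so there are at most $(n+1)^{2k}$ choices.
- For each cluster meeting $P$, the integer $\lfloor d(a,C)/(\alpha R_a)\rfloor\le2D/\alpha$, where $R_a$ is the smallest radius in $P\cap X_a$.
- For each center, its class in Lemma 1 applied to $P$.

Within a class, $d(x,C)$ and $d(a(x),C)$ vary by $O(\alpha R(x))$ for each $x\in P$. The vectors of a class therefore have diameter $O(\alpha\tau)$. So Fact 1 applies with $\Gamma=O(k\min\{D^2,\ell,D+k\rho\}\log m)$. Together with (7), it yields
$$\mathbb E\sup_{C\in\mathcal C_\rho}\frac{\mathrm{Err}(f_{C,D})}{\nu(X,C)}=O\Big(\sqrt{\frac{kW}{m}}\,\log^{3/2}m\Big),\qquad W=\frac{\rho D^{2z-2}\min\{D^2,\ell,D+k\rho\}}{\lambda^2}.$$

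**Summing up.** We claim that $W\le4\Phi$. If $D\le k^{1/z}$, then $\rho\le\lambda/D^z$ and $\lambda\ge1$ give
$$W\le D^{z-2}\min\{D^2,\ell,D+k/D^z\}\le\Phi.$$
If $D>k^{1/z}$, then $\lambda\ge\rho D^z$ and $\rho\ge1/(3k)$ give
$$W\le\frac{D+k\rho}{\rho D^2}\le\frac{4k}{D}\le4k^{1-1/z}.$$
In this case $k^{1/z}$ is admissible in (2), which shows that $\Phi\ge k^{1-1/z}$.

There are $O(\log^2m)$ pairs $(D,\rho)$. The expected sum of their suprema is thus $O(\sqrt{k\Phi/m}\,\log^{7/2}m)=O(\varepsilon)$. Markov's inequality completes the proof. ∎

## 4 A Matching Lower Bound

We construct a universe $U$ of $N=\tilde\Omega(k\varepsilon^{-2}\Phi)$ binary strings and a family of tests called probes. Probes distinguish any two subsets of $U$ that differ in $N/4$ strings (Lemma 4). On the other hand, a coreset of size $m$ yields $\tilde O(m)$ bits that approximately answer all probes (Lemma 5).

We describe binary strings by words over $\{-1,0,1\}$, encoded by $1\mapsto\mathtt{10}$, $-1\mapsto\mathtt{01}$ and $0\mapsto\mathtt{00}$. The Hamming distance between two encodings equals the $\ell_1$ distance between the words.

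**Parameters.** Let $C_0,C_1,C_2$ be sufficiently large integers, depending only on $z$ and chosen in this order. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_2$. Put
$$h=\lceil7\log(k/\varepsilon)\rceil,\qquad\Lambda=C_2h^4,\qquad k_0=\max\{1,\lfloor k/6\rfloor\},$$
and assume for now that $k\ge2$ and $\Lambda\le\min\{\ell,1/\varepsilon\}$. The next lemma is a calculation, given in the appendix.

**Lemma 2.** *There are positive integers $q,r$ such that*
$$p=qr^2,\qquad g=\lfloor(qr)^z\rfloor,\qquad b=\lfloor(\varepsilon\Lambda qr)^{-2}\rfloor,\qquad N=gpk_0b$$
*satisfy the following.*

- *(a) $\Lambda p\le\ell$, $b\ge1$, and $N=\tilde\Omega(k\varepsilon^{-2}\Phi)$.*
- *(b) Either $gp\le k/2$, or $r=1$ and $g\le k/2$.*
- *(c) If $k<6$, then $q=r=1$.*

In particular, $qr\le1/\varepsilon$. Define the lengths
$$\mu=C_0rh,\qquad L=32r\mu,\qquad Z=C_1h^2qL.$$

**Tools: Switches.** The following is a standard form of Kashin's theorem [12]. The appendix contains a proof.

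**Lemma 3.** *There are $v_1,\dots,v_{r^2}\in\{\pm1\}^L$ such that for every $\sigma\in[-1,1]^{r^2}$, some $c\in\{\pm1\}^L$ satisfies $|\langle v_i,c\rangle-\sigma_i\mu|\le\mu/4$ for all $i$.*

Cut $Z$ entries into segments of length $L$. A *switch word* has some $v_i$ in one of the first $q$ segments and zeros elsewhere, so there are $p$ switch words. Its distance from a word $c\in\{\pm1\}^Z$ is $Z$ minus their inner product. Applying Lemma 3 in each segment gives, for every $\sigma\in\{-1,0,1\}^p$, a word $c_\sigma\in\{\pm1\}^Z$ such that
$$\text{the $i$-th switch word is at distance }Z-\sigma_i\mu\pm\mu/4\text{ from }c_\sigma.\tag{8}$$

**Tools: Parities.** Choose $Y\subseteq\{\pm1\}^h$ of size $b$ such that no four distinct elements have coordinatewise product $(1,\dots,1)$. A greedy choice works, because $b^3<2^h$.

Let $\zeta\in\mathbb R^Y$, and let $J\subseteq[h]$ be uniformly random. The variable $\sum_y\zeta(y)\prod_{t\in J}y_t$ has second moment $\|\zeta\|_2^2$ and fourth moment at most $3\|\zeta\|_2^4$. By Hölder's inequality,
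$$\mathbb E_J\Big|\sum_{y\in Y}\zeta(y)\prod_{t\in J}y_t\Big|\ge\frac{\|\zeta\|_2}{\sqrt3}\ge\frac{\|\zeta\|_1}{\sqrt{3b}}.\tag{9}$$

**The Universe.** The set $U$ has one word for each $(\gamma,i,j,y)\in[g]\times[p]\times[k_0]\times Y$. The word has three parts.

1. The *marker* encodes $\gamma$ by $\lceil\log k\rceil$ signs, each repeated $3Z$ times.
2. The *switch part* is the $i$-th switch word.
3. The *tail* consists of constant blocks. Its first $\lceil\log k\rceil$ blocks have length $2\mu$ and encode the *label* $j$ by signs. The next $h$ blocks have length $r$ and spell $y$. The last $h+1$ blocks have length $r$ and value $1$.

The marker and the switch part form the *head*. The words with a given $\gamma$ form a *copy*, and those with given $(\gamma,i,j)$ form a *cell*.

Let $H$ be the number of entries in the tail, and let $H'=r(2h+1)$ be the number outside the label. Our choices give
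$$H'<\mu/2,\qquad2\mu\le H\le3\mu h,\qquad3qrH\le Z.\tag{10}$$
The encoded length is $O(hZ)=O(h^4p)$, which is at most $\ell$ by Lemma 2(a). We pad the marker with zeros to reach length exactly $\ell$.

**Probes.** A *probe* consists of a set $J\subseteq[h]$, an integer $\theta$ with $|\theta|\le h+1$, and a choice of which cells are *on*. For each $\gamma$ and $j$ it defines three centers, all with marker $\gamma$ and label $j$.

- The *guard* has switch part $c_{(0,\dots,0)}$ and is zero on the last $2h+1$ blocks.
- The *flat center* is also zero on those blocks. Its switch part is $c_\sigma$, where $\sigma_i=1$ if the cell $(\gamma,i,j)$ is on and $\sigma_i=-1$ otherwise.
- The *tilted center* is obtained from the flat one as follows. The blocks for $y_t$ with $t\in J$ are set to $1$, and the last $h+1$ blocks are given values that sum to $-\theta$.

If $k<6$, there is only one cell. We then always switch it on and omit the guard.

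Let $Q_\gamma$ consist of the guards and flat centers of copy $\gamma$, and let $Q'_\gamma$ also include its tilted centers. The *response* of a string $x$ in copy $\gamma$ is
$$\delta(x)=\mathrm{hd}(x,Q_\gamma)^z-\mathrm{hd}(x,Q'_\gamma)^z.$$
For $X\subseteq U$, put $\delta(X)=\sum_{x\in X}\delta(x)$.

**Lemma 4.** *If $X,X'\subseteq U$ and $|X\triangle X'|\ge N/4$, then some probe satisfies*
$$|\delta(X)-\delta(X')|=\Omega\Big(\frac{N\,Z^{z-1}\,r}{h\sqrt b}\Big).$$

*Proof.* We first compute the response of $x=(\gamma,i,j,y)$. Put $y(J)=\sum_{t\in J}y_t$. By (8), the centers with marker $\gamma$ lie at the following distances from $x$.

- The guard with label $j$ is at distance $Z+H'\pm\mu/4$.
- The flat center with label $j$ is at distance $\tau=Z+H'-\sigma_i\mu\pm\mu/4$, which depends only on the cell.
- The tilted center with label $j$ is at distance $\tau-r(y(J)-\theta)$, which differs from $\tau$ by at most $H'<\mu/2$.
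- Centers with other labels are at distance at least $Z-5\mu/4+4\mu$, so they are never nearest.

If the cell is off, the guard is nearest and $\delta(x)=0$. If the cell is on, the flat center beats the guard. Writing $(t)_+=\max\{t,0\}$, we then have
$$\delta(x)=\tau^z-\big(\tau-r\,(y(J)-\theta)_+\big)^z=zZ^{z-1}r\,\big[(y(J)-\theta)_++\eta\big].\tag{11}$$
For a fixed probe, $\eta$ depends only on the cell and on $y(J)$. Moreover $|\eta|=O(h\mu/Z)=O(1/(C_1h))$, with constants that depend only on $z$.

Now let $\zeta=\mathbf 1_X-\mathbf 1_{X'}$. For each cell, let $F(t)$ be the sum of $\zeta$ over its words with $y(J)=t$. For fixed $J$, the value $y(J)$ determines $\prod_{t\in J}y_t$. So by (9), we can choose $J$ such that
$$\sum_{\text{cells}}\|F\|_1\ge\frac{N}{4\sqrt{3b}}.$$

For each cell, put $G(\theta)=\sum_tF(t)(t-\theta)_+$. Then $F(t)=G(t-1)-2G(t)+G(t+1)$. Hence one of the $2h+3$ values of $\theta$ satisfies
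$$\sum_{\text{cells}}|G(\theta)|\ge\frac1{4(2h+3)}\sum_{\text{cells}}\|F\|_1.$$

Switch on either the cells with $G(\theta)>0$ or those with $G(\theta)<0$, whichever contribute more to the left side. By (11),
$$|\delta(X)-\delta(X')|\ge zZ^{z-1}r\Big(\frac1{8(2h+3)}-O\Big(\frac1{C_1h}\Big)\Big)\sum_{\text{cells}}\|F\|_1.$$
The lemma follows when $C_1$ is large. ∎

The next lemma is proved in Section 5.

**Lemma 5.** *Suppose that $X\subseteq U$ has an $\varepsilon$-coreset of size at most $m$ in $\Sigma^\ell$, where $1\le m\le N$. Then $X$ has a summary of $O(mh^2)$ bits that determines $\delta(X)$, for every probe, up to an additive error $O(\varepsilon NZ^z)$.*

**Combining the Pieces.**

**Theorem 2 (Full version).** *For every $z\ge1$ there is a constant $C$ with the following property. Let $k\ge2$, $\varepsilon\in(0,1/2)$, $\Sigma\supseteq\{\mathtt0,\mathtt1\}$ and $\ell\ge C\log^4(k/\varepsilon)$. Then there is an unweighted set of binary strings all of whose $\varepsilon$-coresets for $(k,z)$-clustering in $(\Sigma^\ell,\mathrm{hd})$ have size $\tilde\Omega(k\varepsilon^{-2}\Phi)$.*

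*Proof.* Choose $C$ so that $\ell\ge\Lambda$. If $1/\varepsilon<\Lambda$, then $k\varepsilon^{-2}\Phi\le k\Lambda^{z+2}=\tilde O(k)$. In this case take any set $X$ of $k$ distinct strings. The query $X$ forces the coreset to lie in $X$, and the queries $X\setminus\{x\}$ force it to contain all of $X$.

Otherwise use the construction above. Suppose that every $X\subseteq U$ has an $\varepsilon$-coreset of size at most $m$, where $1\le m\le cN/h^2$ for a small constant $c$. By Lemma 5 there are at most $2^{N/10}$ summaries, so one of them is shared by at least $2^{0.9N}$ sets. A Hamming ball of radius $N/4$ in $\{0,1\}^N$ has at most $2^{0.82N}$ points. Hence two of these sets, $X$ and $X'$, differ in at least $N/4$ strings.

Since $X$ and $X'$ have the same summary, every probe gives $|\delta(X)-\delta(X')|=O(\varepsilon NZ^z)$. However, $1/\sqrt b\ge\varepsilon C_2h^4qr$ and $Z=32C_0C_1h^3qr^2$. So Lemma 4 provides a probe with $|\delta(X)-\delta(X')|=\Omega(C_2\,\varepsilon NZ^z)$, a contradiction when $C_2$ is large.

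Thus some $X\subseteq U$ requires size $\Omega(N/h^2)$, and Lemma 2(a) finishes the proof. ∎

## 5 Proof of Lemma 5

Let $(S,u)$ be the coreset. We split every string of $\Sigma^\ell$ into a marker, a switch part and a tail according to its positions.

A string *belongs to copy $\gamma$* if its marker is at distance less than $Z$ from the marker of $\gamma$. It is *remote* if it belongs to no copy. Distinct markers are at distance at least $6Z$, and at most $4Z$ positions lie outside the marker. Therefore:

> $(\ast)$ A string that belongs to copy $\gamma$ is at distance less than $5Z$ from every string with marker $\gamma$, and more than $5Z$ from every string with the marker of another copy.

The same statement holds for heads. The definition of $\delta(s)$ extends to every non-remote string $s$.

Next we choose at most $k/2$ heads, called *hubs*. If $gp\le k/2$, the hubs are all the heads occurring in $U$. Otherwise $r=1$ by Lemma 2(b), and each copy gets one hub, namely its marker followed by zeros. In that case the heads of the copy are at distance $L=32\mu\le16H$ from the hub.

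Call a head *pure* if it is a hub or occurs in $U$. Let $e(s)$ be the distance from the head of $s$ to the nearest pure head. The key step is to show that the heads in $S$ are nearly pure on average.

**Lemma 6.** *We have*
$$\sum_{s\in S}u(s)=O(N),\qquad\sum_{s\in S}u(s)\,e(s)=O(\varepsilon qNH),\qquad\sum_{s\in S}u(s)\,e(s)^z=O(\varepsilon qNH^z).$$

*Proof.* For $t\in\{0,1\}$, let $d_t(s)$ be the distance from the tail of $s$ to the binary string $t^{2H}$. Every string satisfies $d_0+d_1\ge2H$, and the strings of $U$ satisfy $d_0=d_1=H$. By convexity,
$$\Psi(s):=\frac12\sum_{t\in\{0,1\}}\Big(\frac{e(s)+d_t(s)}H\Big)^z\ \ge\ \Big(1+\frac{e(s)}H\Big)^z,$$
and $\Psi=1$ on $U$. We bound $\sum_su(s)(\Psi(s)-1)$ by comparing two kinds of queries.

**Near queries.** Divide the copies into $B$ batches. If all heads of $U$ are hubs, use a single batch. Otherwise $p=q\le g\le k/2$, and we use batches of at most $\lfloor g/q\rfloor$ copies. In both cases we can take $B\le2q$.

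Let $P_{0,t}$ consist of the hubs, each followed by the tail $t^{2H}$. For $\beta\in[B]$, let $P_{\beta,t}$ also include the pure heads of batch $\beta$, with the same tail. Each of these sets has at most $k$ centers and costs $O(H^z)$ per string of $U$. Define
$$T(s)=\frac1{2H^z}\sum_{t\in\{0,1\}}\Big[\mathrm{hd}(s,P_{0,t})^z-\sum_{\beta=1}^B\big(\mathrm{hd}(s,P_{0,t})^z-\mathrm{hd}(s,P_{\beta,t})^z\big)\Big].$$

If $s$ is not remote, then by $(\ast)$ only the batch containing its copy contributes to the inner sum, so $T(s)=\Psi(s)$.

If $s$ is remote, then $\mathrm{hd}(s,P_{0,t})\ge Z$. Every center of $P_{\beta,t}$ is within distance $L$ of $P_{0,t}$. So the inner sum is at most a fraction $zBL/Z\le1/2$ of $\mathrm{hd}(s,P_{0,t})^z$, and $T(s)\ge\Psi(s)/2$. Also, $\Psi(s)\ge1+Z/H\ge4$.

In both cases $T(s)\ge1+(\Psi(s)-1)/4$. Applying the coreset guarantee to each query in $T$, and using $T=1$ on $U$, we obtain
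$$\sum_su(s)\Big[1+\frac{\Psi(s)-1}4\Big]\le|X|+O(\varepsilon qN).\tag{12}$$
Since $\varepsilon q\le1$, this proves the first bound.

**Far queries.** All heads in $U$ contain the same number $Z'\ge3Z$ of ones, and no hub contains more. Consider the single center with an all-zero head and tail $t^{2H}$. It is at distance exactly $Z'+H$ from each string of $U$, and at most $Z'+e(s)+d_t(s)$ from $s$.

Put $\kappa=H/(Z'+H)\le1/8$. By convexity,
$$\Big(\frac{Z'+\xi}{Z'+H}\Big)^z\le1-\kappa+\kappa\Big(\frac\xi H\Big)^z\qquad\text{for all }\xi\ge0.$$
Averaging the coreset guarantee over $t\in\{0,1\}$ therefore gives
$$\sum_su(s)\Big[1+\frac{\Psi(s)-1}8\Big]\ge(1-\varepsilon)|X|.\tag{13}$$

Subtracting (13) from (12) yields $\sum_su(s)(\Psi(s)-1)=O(\varepsilon qN)$. The other two bounds follow from $(1+\xi)^z-1\ge\max\{\xi,\xi^z\}$. ∎

**Answering a probe from the coreset.** Fix a probe and a copy $\gamma$. Add the hubs of all other copies, with all-zero tails, to both $Q_\gamma$ and $Q'_\gamma$. The resulting sets $\hat Q$ and $\hat Q'$ have at most $k$ centers.

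By (10) we have $gH^z\le Z^z$. Hence the cost of $X$ under either query is
$$O\big(NZ^z/g+NH^z\big)=O\big(NZ^z/g\big).$$

Consider the difference $\mathrm{hd}(s,\hat Q)^z-\mathrm{hd}(s,\hat Q')^z$. By $(\ast)$, it equals $\delta(s)$ if $s$ belongs to copy $\gamma$, and it vanishes if $s$ belongs to another copy.

If $s$ is remote, then $e(s)\ge Z$ and $\mathrm{hd}(s,\hat Q)\le e(s)+4Z\le5e(s)$. Each tilted center is within distance $H$ of a flat one, so the difference is
$$O\big(H\,e(s)^{z-1}\big)=O(H/Z)\cdot e(s)^z.$$
By Lemma 6 and $qH\le Z$, all remote strings together contribute $O(\varepsilon NH^z)=O(\varepsilon NZ^z/g)$.

Applying the coreset guarantee to $\hat Q$ and $\hat Q'$, and summing over the $g$ copies, we get
$$\Big|\sum_{s\in S\text{ not remote}}u(s)\,\delta(s)-\delta(X)\Big|=O(\varepsilon NZ^z).\tag{14}$$

**The summary.** Discard the remote strings. For every other $s\in S$, record:

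- its nearest pure head, which lies in its own copy;
- its weight, rounded down to a multiple of $\varepsilon$;
- for each tail block, its distances from the encodings of the three constant blocks with values $-1,0,1$.

The summary does not depend on the probe. It holds $O(h)$ items per string, each with $(k/\varepsilon)^{O(1)}$ possible values, so it takes $O(mh^2)$ bits.

The centers of a probe are constant on each tail block. So the summary determines the response of $s$ after its head is replaced by the recorded one. By $(\ast)$, this replacement changes $\delta(s)$ by $O(Z^{z-1}e(s))$. By Lemma 6, the weighted sum of these changes is $O(\varepsilon qNHZ^{z-1})=O(\varepsilon NZ^z)$. Rounding the weights adds at most $m\varepsilon(5Z)^z=O(\varepsilon NZ^z)$. Together with (14), this proves Lemma 5. ∎

## A Omitted proofs

*Proof of Lemma 2.* Let $D$ attain the maximum in (2), and put $p^*=\min\{D^2,\ell,D+k/D^z\}$. Then $D\le p^*\le D^2$, so $r^*=p^*/D$ and $q^*=D^2/p^*$ are both at least $1$. They satisfy $q^*r^*=D$ and $q^*(r^*)^2=p^*$. Take
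$$q=\max\{1,\lfloor q^*/\Lambda\rfloor\},\qquad r=\max\{1,\lfloor r^*/\Lambda\rfloor\}.$$

If $q=r=1$, then $\Lambda p\le\ell$, $b\ge1$ and $gp=1\le k/2$ hold by assumption.

Otherwise $qr\le D/\Lambda$ and $p\le p^*/\Lambda$. This gives $\Lambda p\le\ell$, $b\ge1$ and $g\le k/\Lambda$. If moreover $r>1$, then $p^*\ge2D$, so $p^*\le2k/D^z$ and $gp\le2k/\Lambda\le k/2$. This proves (b). Since $1\le g\le k/\Lambda$ is impossible for $k<6$, it also proves (c).

Finally, $q$ and $r$ are within a factor $2\Lambda$ of $q^*$ and $r^*$. Hence $N=\tilde\Omega(D^z\cdot p^*\cdot k\cdot(\varepsilon D)^{-2})=\tilde\Omega(k\varepsilon^{-2}\Phi)$. ∎

*Proof of Lemma 3.* We use the usual net argument (see [15]). Choose the $v_i$ independently and uniformly at random, and let $\xi\in\mathbb R^{r^2}$ be a unit vector. The $L$ coordinates of $\sum_i\xi_iv_i$ are independent. By the Paley–Zygmund inequality, each has absolute value at least $1/2$ with probability at least $3/16$. So at least $L/8$ of them do, except with probability $e^{-L/128}$.

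The unit sphere has a $1/(4r)$-net of size $(9r)^{r^2}$. Since $L=32C_0r^2h$ and $h\ge\log(9r)$, some choice of the $v_i$ works for the whole net. Moving $\xi$ by $1/(4r)$ changes each coordinate by at most $1/4$. Hence, for all $\xi$,
$$\Big\|\sum_i\xi_iv_i\Big\|_1\ge\frac L{32}\|\xi\|_2\ge\mu\|\xi\|_1.$$

The left side is the support function of the image of $[-1,1]^L$ under $c\mapsto(\langle v_i,c\rangle)_i$. This image therefore contains $[-\mu,\mu]^{r^2}$. Take a preimage of $\mu\sigma$, and round its coordinates independently to $\pm1$, preserving expectations. By Hoeffding's inequality, each inner product moves by more than $\mu/4$ with probability at most $2e^{-\mu^2/(32L)}<1/r^2$. A union bound completes the proof. ∎

**Proposition 1.** *Every weighted set in $(\{0,1\}^\ell,\mathrm{hd})$ has an $\varepsilon$-coreset for $1$-median of size $\log(1/\varepsilon)+O(1)$.*

*Proof.* Normalize the total weight to $1$, and let $\pi_j$ be the weight of the strings with a one at position $j$. After flipping positions, we may assume $\pi_j\le1/2$. A center $c$ with $|c|$ ones has cost
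$$\sum_j\pi_j+\sum_{j:\,c[j]=1}(1-2\pi_j)\ \ge\ |c|/2.$$

Choose $\eta=2^{-t}\in(\varepsilon/16,\varepsilon/8]$. Round the prefix sums of $(\pi_j)$ down to multiples of $\eta$, and let $\tilde\pi_j$ be their consecutive differences. Then $|\tilde\pi_j-\pi_j|<\eta$ and $0\le\tilde\pi_j<1$, and the remainder $\rho=\sum_j(\pi_j-\tilde\pi_j)$ lies in $[0,\eta)$.

Take $t$ strings with weights $1/2,1/4,\dots,\eta$, whose $j$-th characters spell the binary expansion of $\tilde\pi_j$. Add $10\cdots0$ with weight $\rho$ (if $\rho>0$) and $0\cdots0$ with weight $\eta-\rho$. The total weight and the sum of the frequencies are preserved, and each frequency changes by less than $2\eta$. So the cost of $c$ changes by at most $4\eta|c|\le\varepsilon|c|/2$. ∎
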